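# An information inequality for regression with arbitrary high-dimensional predictors and self-decomposable errors

Claude

*Autonomous unpublished manuscript*

We ask how well a linear model with $p$ coefficients can be fitted from $n$ observations when both the estimator and the geometry of the design are arbitrary. The errors are i.i.d. and self-decomposable, a class containing the normal, double-exponential, logistic, Student, stable and gamma laws. We prove a finite-sample information inequality for the prediction error of every equivariant estimator on every exchangeable full-rank design. Under a logarithmic moment condition, Gaussian predictors attain its constant as $p/n\to\kappa\in(0,1)$. The optimal variance found by Bean, Bickel, El Karoui and Yu is then a lower bound on every such design whenever the prediction errors are asymptotically normal. For double-exponential, logistic and Student errors, Gaussian predictors are asymptotically minimax among all these designs, for an explicit loss depending on the error law and on $\kappa$. For squared error the variance bound can fail. We show that a least-squares bound holds instead, up to a kurtosis term.

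information inequality | design geometry | self-decomposable laws

When $p$ is fixed, efficiency in regression is governed by the Fisher information of the errors, and the design enters only through $X'X$ (1). El Karoui, Bean, Bickel, Lim and Yu (2) showed that this picture breaks down when $p/n\to\kappa>0$. For Gaussian predictors they derived two equations for the limiting error of an $M$-estimate, and found that least squares can beat maximum likelihood. Proofs followed (3–5).

Bean, Bickel, El Karoui and Yu (6) then optimized the objective function. Let $f_s$ be the density of $\epsilon+\sqrt s\,Z$, where $\epsilon$ is an error and $Z\sim\mathcal N(0,1)$, and let $J$ denote Fisher information. For log-concave errors, the smallest limiting squared error is the root $s$ of

$$sJ(f_s)=\kappa. \tag{1}$$

Equations of this type also describe Bayes estimators for predictors with independent entries (7).

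These results depend on a particular geometry. Gaussian predictors lie near a sphere and are nearly orthogonal, and ref. 2 stresses that other geometries give other answers. Universality theorems extend the Gaussian formulas to designs that resemble Gaussian ones (8, 9). The fixed-design theory of ref. 10 excludes layouts of the analysis-of-variance type.

It is therefore natural to ask whether Eq. **1** reflects a constraint that binds all designs. For normal errors it does. Mourtada (11) used the fact that leverages sum to $p$ to show that the minimax prediction risk is at least $\sigma^2p/(n+1-p)$ for every distribution of the predictors. We know of no earlier bound for non-normal errors that holds for all designs and is attained at every $\kappa$.

In this paper we give such a bound for self-decomposable errors. Let $\theta$ be the prediction error of an equivariant estimator and let $I$ denote mutual information. For every exchangeable full-rank design and every $\lambda>1$,

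$$\boxed{I(\theta;\epsilon+\lambda\theta)\ \ge\ I(\theta;\epsilon+\theta)+\frac{p}{n+1}\log\lambda.} \tag{2}$$

For $\theta\sim\mathcal N(0,s)$, differentiating at $\lambda=1$ gives $sJ(f_s)\ge p/(n+1)$. Thus Eq. **1** is the equality case of an inequality in which the geometry does not appear.

*Main Results* states the inequality and its consequences. *Examples* treats four error laws and shows what fails for squared error. Proofs are in the last section.

## Main Results

Let $Y_i=X_i'\beta_0+\epsilon_i$, with $X_i\in\mathbb R^p$ and $1\le p\le n$. The errors are i.i.d. with density $f$ and are independent of the predictors.

A *design* is an exchangeable family $X_1,\dots,X_{n+1}$, any $n$ of which span $\mathbb R^p$ almost surely. This includes i.i.d. predictors from any law that gives no mass to hyperplanes through the origin. For discrete laws one can condition on the spanning event. It also includes any fixed matrix with this rank property, with its rows listed in random order.

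An *estimator* $T$ of $X_{n+1}'\beta_0$ is a possibly randomized function of $Y_1,\dots,Y_n$ and the design, for example $X_{n+1}'\hat\beta$. It may use knowledge of $f$. It is *equivariant* if adding $X_i'b$ to each $Y_i$ adds $X_{n+1}'b$ to $T$, as happens for $M$-estimates. We write

$$\theta=X_{n+1}'\beta_0-T,\qquad \kappa_n=\frac p{n+1}.$$

For a fixed matrix, $\theta$ is the leave-one-out error at a random row. For standard Gaussian predictors and $\hat\beta$ computed from the first $n$ observations, $\theta\overset{\mathcal L}=\|\hat\beta-\beta_0\|Z$.

The errors are *self-decomposable* if for every $\lambda>1$ there is a variable $\zeta$, independent of $\epsilon$, with

$$\lambda\epsilon\overset{\mathcal L}=\epsilon+\zeta .$$

See ref. 12 for the examples named in the abstract. In what follows $\epsilon$, $\zeta$, $Z$ and $\theta$ are independent.

**Result 1.** *Suppose the errors are self-decomposable. For every design, every equivariant estimator and every $\lambda>1$,*

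$$I(\zeta;\zeta+\epsilon+\lambda\theta)\le(1-\kappa_n)\log\lambda. \tag{3}$$

*Consequently Eq.* **2** *holds.*

No moment or smoothness condition is needed. The next result shows that the constant in Eq. **3** is asymptotically best possible at every aspect ratio.

**Result 2.** *Suppose the errors are self-decomposable with $\mathbf E\log(1+|\epsilon|)<\infty$, and let $p/n\to\kappa\in(0,1)$. Then Eq.* **1** *has exactly one root $s_\kappa$, and the following hold.*

*(i) For any sequence of designs and equivariant estimators such that $\theta$ converges in law to $\mathcal N(\mu,v)$, we have $v\ge s_\kappa$.*

*(ii) If the $X_i$ are i.i.d. $\mathcal N(0,\mathrm{Id}_p)$, there is an equivariant $\hat\beta$ with $\|\hat\beta-\beta_0\|^2\to s_\kappa$ in probability. Its prediction error converges in law to $\mathcal N(0,s_\kappa)$.*

The estimator in (ii) is a convex $M$-estimate followed by message-passing steps. The errors need not be log-concave.

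On a general design the prediction errors need not be normal. To compare all designs we use the loss

$$\Lambda_s(t)=-\mathbf E\left[t\,\frac{f_s'}{f_s}(\epsilon+t)+s\,\frac{f_s''}{f_s}(\epsilon+t)\right].$$

Write $\psi_s=-f_s'/f_s$ and $\psi_0=-f'/f$. We call $f$ *regular* if $\log f$ is Lipschitz on $\mathbb R$ and one of the following holds.

**(L)** $f$ is log-concave. Examples are the double-exponential and logistic densities.

**(P)** $|\psi_0(x)|\le C/(1+|x|)$ and $f(x)\le C(1+|x|)^{-1-\alpha}$ for some $\alpha>0$. Examples are the Student densities, including the Cauchy.

**Result 3.** *Suppose $f$ is self-decomposable and regular. For every $s>0$ we have $\Lambda_s\ge0$ and $\mathbf E\Lambda_s(\sqrt sZ)=sJ(f_s)$. For every design and every estimator, equivariant or not,*

$$\sup_{\beta_0}\mathbf E\Lambda_s(\theta)\ge\kappa_n. \tag{4}$$

*If $p/n\to\kappa\in(0,1)$, then*

$$\inf_{\text{designs}}\ \inf_T\ \sup_{\beta_0}\ \mathbf E\Lambda_{s_\kappa}(\theta)\longrightarrow\kappa,$$

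*and standard Gaussian predictors attain this limit.*

*If, in case (L), $f$ is even and $\psi_0$ is concave on $(0,\infty)$, then $\Lambda_s$ is even and strictly increasing in $|t|$.*

**Corollary 1 (Squared Error).** *Suppose the errors are self-decomposable, with variance $\sigma^2$ and finite excess kurtosis $\gamma$. For every design and every estimator,*

$$\sup_{\beta_0}\mathbf E\theta^2\ge\sigma^2\left(\frac p{n+1-p}-\frac\gamma3\right).$$

For centered errors, least squares with Gaussian predictors has risk $\sigma^2p/(n-p-1)$. Under the assumptions of Corollary 1, the relative gain from changing both the estimator and the design therefore vanishes as $\kappa\to1$.

**Corollary 2 (Double-Exponential Errors).** *Let $f(x)=e^{-|x|}/2$, and consider arbitrary designs and equivariant estimators.*

*(i) If $P(|\theta|>t)\le P(\sqrt{s_{\kappa_n}}\,|Z|>t)$ for all $t$, then equality holds for all $t$.*

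*(ii) If $p/n\to\kappa\in(0,1)$ and $\mathbf E\Lambda_{s_\kappa}(\theta)\to\kappa$, then $\theta$ converges in law to $\mathcal N(0,s_\kappa)$.*

For the main example of ref. 2, then, no design yields errors stochastically smaller than the Gaussian optimum, even at finite $n$. That optimum is also the only asymptotically optimal law for the loss $\Lambda_{s_\kappa}$.

Several ingredients come from earlier work. Stone (13) used self-decomposability to compare location experiments of different scales. Our superadditivity step is the submodularity of the entropy of sums (14). Matching a cost function to a prescribed input law is a standard device in information theory (15). For stable laws, derivatives of entropy like the one behind Eq. **3** were used to obtain Cramér–Rao bounds in ref. 16.

## Examples

**Normal Errors.** Here $\gamma=0$, and Corollary 1 is Mourtada's bound (11).

**Double-Exponential Errors.** Result 3 applies in full. The loss $\Lambda_s$ is smooth, increases with $|t|$ and grows linearly at infinity, much like Huber's function. The same holds for logistic errors. Since $\sigma^2=2$ and $\gamma=3$, Corollary 1 gives $\sup_{\beta_0}\mathbf E\theta^2\ge2p/(n+1-p)-2$ on every design.

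**Cauchy Errors.** Here the inequality can be exact in finite samples. Let $c=p/(n+1-p)$, and apply Lemma 2 below with $\theta_0$ Cauchy of scale $c$. The divergence between two Cauchy laws is explicit (17), and gives

$$\Psi_\lambda(t)=\log\frac{(2+\lambda c)^2+\lambda^2t^2}{4(1+\lambda c)}.$$

Its derivative in $\lambda$ is bounded uniformly in $t$. Letting $\lambda\downarrow1$ and using Lemma 3, we obtain, for every design and estimator,

$$\sup_{\beta_0}\mathbf E\,\frac{\theta^2}{\theta^2+(2+c)^2}\ge\frac p{2(n+1)}.$$

Suppose $c$ is an integer. Take $n+1-p$ blocks in orthogonal subspaces, each consisting of $c$ basis vectors and minus their sum. Predict each response by minus the sum of the others in its block. Then $\theta$ is Cauchy of scale $c$, and equality holds.

**Exponential Errors.** Take a one-way layout with $m\ge2$ rows per group, so that $\kappa_n=1/m$, and let $c=1/(m-1)$. Predict each response by the minimum of the others in its group, minus $c$. Then $\theta=c(1-\epsilon')$ with $\epsilon'$ standard exponential, and

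$$I(\theta;\epsilon+\lambda\theta)=\log(1+\lambda c).$$

The derivative at $\lambda=1$ is $1/m$, so Eq. **2** is again tight to first order.

This example also shows that the bound $\mathbf E\theta^2\ge s_\kappa$ is false for general designs. With $\varphi$ and $\Phi$ the standard normal density and distribution function, $f_s(y)=e^{s/2-y}\Phi((y-s)/\sqrt s)$. Hence

$$sJ(f_s)=\sqrt s\int e^{-s/2-\sqrt sz}\frac{\varphi^2(z)}{\Phi(z)}\,dz-s\sim\varrho\sqrt s\qquad(s\to0),$$

where $\varrho=\int\varphi^2/\Phi=\mathbf E[Z\log\Phi(Z)]$. This is the correlation of $Z$ and $\log\Phi(Z)$, so $\varrho<1$. For large $m$,

$$\mathbf E\theta^2=(m-1)^{-2}<s_{1/m}\sim(\varrho m)^{-2}.$$

So normality cannot be dropped from Result 2(i).

**Further Remarks.** The loss in Result 3 depends on $f$ and $\kappa$. We do not determine the best design for squared error. We also make no claim for errors that are not self-decomposable, such as uniform errors or finite normal mixtures.

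## Derivation

For equivariant estimators we may take $\beta_0=0$. We write $D$ for Kullback–Leibler divergence.

### Scaling All the Errors

**Lemma 1.** *Let $(\epsilon_i,\zeta_i)$, $1\le i\le N$, be independent copies of $(\epsilon,\zeta)$, collected into vectors $\boldsymbol\epsilon$ and $\boldsymbol\zeta$. If $A$ is a $k\times N$ matrix of rank $k$, then*

$$I(\boldsymbol\zeta;A(\boldsymbol\epsilon+\boldsymbol\zeta))=k\log\lambda.$$

*Proof.* Let $q$ be the density of $A\boldsymbol\epsilon$. Put $e=(\boldsymbol\epsilon+\boldsymbol\zeta)/\lambda$, which has the law of $\boldsymbol\epsilon$. The vector $A(\boldsymbol\epsilon+\boldsymbol\zeta)$ has conditional density $q(\cdot-A\boldsymbol\zeta)$ given $\boldsymbol\zeta$, and marginal density $\lambda^{-k}q(\cdot/\lambda)$. The information is therefore

$$k\log\lambda+\mathbf E(B-B'),\qquad B=\log q(A\boldsymbol\epsilon),\quad B'=\log q(Ae).$$

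The variables $B$ and $B'$ are finite and have the same law. The negative part of $B-B'$ is integrable, as for any log-likelihood ratio.

Clip $B$ and $B'$ to $[-K,K]$. The positive and negative parts of the clipped difference have equal means, and they increase to those of $B-B'$ as $K\to\infty$. Hence $\mathbf E(B-B')=0$. ∎

This identity replaces the fact that leverages sum to $p$.

### Leaving Out One Observation

We prove Result 1. Let $N=n+1$, and condition on the design and on the estimator's randomization. Choose an $(N-p)\times N$ matrix $A$ whose kernel is the column space of the full design. Put $S=A(\boldsymbol\epsilon+\boldsymbol\zeta)=\lambda Ae$.

Apply the estimator to the responses $e$, with observation $i$ in the role of the one to be predicted. Call the output $T_i(e)$ and set $\theta_i=-T_i(e)$. It does not involve $(\epsilon_i,\zeta_i)$.

By equivariance, $e_i-T_i(e)$ is unchanged when an element of $\ker A$ is added to $e$. Therefore

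$$W_i=\lambda(e_i-T_i(e))=\zeta_i+\epsilon_i+\lambda\theta_i$$

is a function of $S$. Data processing, the independence of the $\zeta_i$ and Lemma 1 give

$$\sum_iI(\zeta_i;W_i)\le\sum_iI(\zeta_i;S)\le I(\boldsymbol\zeta;S)=(N-p)\log\lambda.$$

The variables on which we conditioned are independent of $\zeta_i$. Removing the conditioning can thus only decrease $I(\zeta_i;W_i)$. By exchangeability each $\theta_i$ has the law of $\theta$. This proves Eq. **3**.

Now set $U=\epsilon+\lambda\theta$ and $W=U+\zeta$. Lemma 1 with $N=1$ gives $I(\zeta;\theta,W)=I(\zeta;\epsilon+\zeta)=\log\lambda$. Hence

$$I(\theta;U\mid W)=I(\theta;\zeta\mid W)=\log\lambda-I(\zeta;W)\ge\kappa_n\log\lambda. \tag{5}$$

Since $\theta\to U\to W$ is a Markov chain, $I(\theta;U)=I(\theta;W)+I(\theta;U\mid W)$. Finally, $(\theta,W/\lambda)$ has the law of $(\theta,\epsilon+\theta)$, and Eq. **2** follows. ∎

Mutual information is lower semicontinuous under weak convergence. So if $\kappa_n\to\kappa$, every weak limit of $\theta$ satisfies Eq. **3** with constant $\kappa$, and therefore also Eqs. **5** and **2**.

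### Normal Prediction Errors

We first show that Eq. **1** has a unique root. Put

$$k(s)=sJ(f_s)=J(Z+\epsilon/\sqrt s)=\mathbf E\big(\mathbf E[Z\mid\epsilon+\sqrt sZ]^2\big).$$

Let $U=Z+\epsilon/(\lambda\sqrt s)$ and $\xi=\zeta/(\lambda\sqrt s)$. Then $k(\lambda^2s)=J(U)$ and $k(s)=J(U+\xi)$. The score of $U+\xi$ is the conditional expectation of the score of $U$, so $k(s)\le k(\lambda^2s)$.

Suppose equality holds. Both scores are continuous and $U$ has full support. The score of $U$ at $u$ must then equal the score of $U+\xi$ at $u+x$, for every $u$ and every $x$ in the support of $\xi$. By Lemma 1, $\xi$ is not constant. The score of $U$ is therefore periodic, which is impossible for an integrable density. So $k$ is strictly increasing.

Since $J(f_s)$ is nonincreasing, $k$ is also continuous. As $s\to\infty$ it tends to 1, by $k\le1$ and lower semicontinuity of $J$. As $s\to0$,

$$\mathbf E\big|\mathbf E[Z\mid\epsilon+\sqrt sZ]\big|\le\mathbf E\big[|Z|\,\|f(\cdot-\sqrt sZ)-f\|_1\big]\to0.$$

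These conditional expectations are bounded in $L^4$, so $k(s)\to0$. Thus $s_\kappa$ exists and is unique.

We now prove Result 2(i). The limit law satisfies Eq. **2** with constant $\kappa$, which excludes $v=0$. The logarithmic moment makes the entropy of each $f_s$ finite, so de Bruijn's identity holds (18). Eq. **3** then reads

$$\log\lambda-\frac12\int_v^{\lambda^2v}J(f_s)\,ds\le(1-\kappa)\log\lambda.$$

Letting $\lambda\downarrow1$ gives $k(v)\ge\kappa$, that is, $v\ge s_\kappa$. When $v=s_\kappa$, the two sides agree to first order. ∎

### Attaining the Bound

We prove Result 2(ii). Let $X$ be the $n\times p$ standard Gaussian matrix. We use the iteration of Donoho and Montanari (4), with functions $G_t$ applied coordinatewise:

$$b^{(t)}=G_t\big(Y-X\beta^{(t)}+b^{(t-1)}\big),\qquad\beta^{(t+1)}=\beta^{(t)}+X'b^{(t)}/p. \tag{6}$$

We rely on two known facts.

*State evolution* (ref. 19, Theorem 1 and Corollary 2). Start from $b^{(-1)}=0$ and a deterministic $\beta^{(0)}$ of squared norm $\Gamma_{00}>0$. Let each $G_t$ be bounded, with a bounded continuous derivative. Set $\Gamma_{0t}=0$ for $t\ge1$, and

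$$\Gamma_{u+1,t+1}=\kappa^{-1}\mathbf E[G_u(\epsilon+Z_u)G_t(\epsilon+Z_t)],$$

where $(Z_t)$ is centered Gaussian with covariance $\Gamma$ and is independent of $\epsilon$. If $\mathbf EG_t'(\epsilon+Z_t)=\kappa$ for all $t$, then in probability

$$\langle\beta^{(u)},\beta^{(t)}\rangle\to\Gamma_{ut},\qquad\langle b^{(u)},b^{(t)}\rangle/p\to\Gamma_{u+1,t+1}.$$

This is the cited theorem applied conditionally on the errors, with matrix $X/\sqrt n$, iterates $u^t=\sqrt n\beta^{(t)}$, $e_t$ the identity, and $g_t(v)=(n/p)G_t(Y-v)$. Because $G_t$ is bounded, no moments of $\epsilon$ are needed.

*Solvability* (ref. 20, Theorem 2.1). Let $\rho(x)=\sqrt{1+x^2}$. There are $c,v_0>0$ such that $G_*=\mathrm{Id}-\mathrm{prox}_c(\rho)$ satisfies

$$\mathbf EG_*'(\epsilon+\sqrt{v_0}Z)=\kappa,\qquad\mathbf EG_*^2(\epsilon+\sqrt{v_0}Z)=\kappa v_0.$$

This is system S2 of ref. 2, where $\mathrm{prox}_c(\rho)=(\mathrm{Id}+c\rho')^{-1}$. The function $G_*=c\rho'\circ\mathrm{prox}_c(\rho)$ is bounded, and $0\le G_*'\le c/(1+c)$.

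**The estimator.** Fisher information is the supremum of $(\mathbf EG')^2/\mathbf EG^2$ over $G\in C_c^\infty$ (1). Given $v_t$, we can therefore choose $G_t\in C_c^\infty$ with $\mathbf EG_t'(\epsilon+\sqrt{v_t}Z)=\kappa$ and

$$\frac\kappa{J(f_{v_t})}\le v_{t+1}:=\frac{\mathbf EG_t^2(\epsilon+\sqrt{v_t}Z)}\kappa\le\frac\kappa{J(f_{v_t})}+2^{-t}.$$

The left inequality, applied to $G_*$, gives $v_0\ge s_\kappa$. Since $J(f_v)$ is nonincreasing, $v_t\ge s_\kappa$ for every $t$. It follows that $v_{t+1}\le v_t+2^{-t}$. Hence $v_t$ converges, and its limit solves Eq. **1**.

Start Eq. **6** from the $M$-estimate $\beta^{(0)}$ for $\rho$, with $b^{(-1)}=c\rho'(Y-X\beta^{(0)})$. Each $\beta^{(t)}$ is equivariant. We show that $\|\beta^{(t)}\|^2\to v_t$ for each fixed $t$. Letting $t$ grow slowly with $n$ then proves the result.

This starting point depends on $X$, so we first approximate it by a run to which state evolution applies.

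**The starting point.** Let $(\tilde\beta^{(t)},\tilde b^{(t)})$ be a run that uses $G_*$ at every step, from $\tilde b^{(-1)}=0$ and a deterministic vector of squared norm $v_0$. Then $\Gamma_{tt}=v_0$. Put $d_t=\mathbf E(Z_{t+1}-Z_t)^2$.

For centered jointly normal variables of equal variance, the Hermite expansion gives

$$\mathbf E(F(Z_1)-F(Z_2))^2\le\mathbf EF'(Z_1)^2\,\mathbf E(Z_1-Z_2)^2.$$

Since $\mathbf E(G_*')^2\le\kappa c/(1+c)$, we get $d_t\le\frac c{1+c}d_{t-1}$, so $d_t\to0$. State evolution gives

$$\|\tilde\beta^{(t+1)}-\tilde\beta^{(t)}\|^2\to d_t,\qquad\|\tilde b^{(t)}-\tilde b^{(t-1)}\|^2/p\to d_t.$$

The definition of $G_*$ and the bound $0<\rho''\le1$ give

$$\|\tilde b^{(t)}-c\rho'(Y-X\tilde\beta^{(t)})\|\le c\,\|\tilde b^{(t)}-\tilde b^{(t-1)}\|. \tag{7}$$

Let $L(\beta)=n^{-1}\sum_i\rho(Y_i-X_i'\beta)$. We have $X'\tilde b^{(t)}=p(\tilde\beta^{(t+1)}-\tilde\beta^{(t)})$, and $\|X\|\le3\sqrt n$ with probability tending to one. Hence

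$$\|\nabla L(\tilde\beta^{(t)})\|\le C\sqrt{d_t}+o_P(1).$$

Next we show that $L$ is strongly convex on the ball of radius $\sqrt{v_0}+2$. The smallest singular value of an $m\times p$ Gaussian matrix falls below $\sqrt m-\sqrt p-x$ with probability at most $e^{-x^2/2}$ (21). By a union bound, there is $\eta>0$ such that, with probability tending to one, every submatrix of $X$ with at least $(1-\eta)n$ rows has smallest singular value at least $\eta\sqrt n$.

Take $K$ large. With probability tending to one, at most $\eta n/2$ of the $|\epsilon_i|$ exceed $K$. For every $\beta$ in the ball, the bound on $\|X\|$ shows that the same holds for the $|X_i'\beta|$. So $\nabla^2L\succeq\eta^2\rho''(2K)\mathrm{Id}_p$ throughout the ball.

Together with Eq. **7**, this yields, for all large $m$,

$$\|\tilde\beta^{(m)}-\beta^{(0)}\|+n^{-1/2}\|\tilde b^{(m-1)}-b^{(-1)}\|\le C\sqrt{d_m}+o_P(1).$$

Continue the auxiliary run from step $m$ with $G_0,\dots,G_{t-1}$. By state evolution, its final squared norm tends to $v_t$. These last $t$ steps are Lipschitz in the norm just displayed, with a constant independent of $m$ and $n$. Letting $n\to\infty$ and then $m\to\infty$ gives $\|\beta^{(t)}\|^2\to v_t$. ∎

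### From Information to Risk

**Lemma 2.** *Let $\theta_0$ be a random variable independent of $\epsilon$ such that*

$$\Psi_\lambda(t)=D(\epsilon+\lambda t\,\|\,\epsilon+\lambda\theta_0)$$

*is finite for all $t$ and all $\lambda\ge1$. Then $\Psi_\lambda\ge\Psi_1$, and in the setting of Result 1,*

$$\mathbf E[\Psi_\lambda(\theta)-\Psi_1(\theta)]\ge\kappa_n\log\lambda.$$

*Proof.* Let $P_t$ be the law of the pair $(U,W)$ in Eq. **5**, given $\theta=t$. Let $Q$ be the law of this pair when $\theta$ is replaced by $\theta_0$.

The transition from $U$ to $W$ is the same under both laws, so $D(P_t\|Q)=\Psi_\lambda(t)$. The divergence between their $W$-marginals is $\Psi_1(t)$. By the chain rule,

$$\Psi_\lambda(t)-\Psi_1(t)=\mathbf E_{P_t}D\big(P_t(\cdot\mid W)\,\|\,Q(\cdot\mid W)\big).$$

Average over $t$ with the law of $\theta$. The minimum of this average over all kernels $Q(\cdot\mid W)$ is $I(\theta;U\mid W)$. Now apply Eq. **5**. ∎

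The next lemma is the classical reduction to equivariant estimators (22).

**Lemma 3.** *Let $\ell\ge0$ be continuous, and either bounded or tending to infinity at $\pm\infty$. On a given design, any lower bound on $\mathbf E\ell(\theta)$ that holds for all equivariant estimators also bounds $\sup_{\beta_0}\mathbf E\ell(\theta)$ for all estimators.*

*Proof.* Let $\mathcal F$ be generated by the design and the least-squares residuals. Any estimator can be written $X_{n+1}'\hat\beta_{LS}+d$, where $d$ depends on $\mathcal F$, on $\hat\beta_{LS}$ and on the randomization.

Draw $\beta_0\sim\mathcal N(0,R^2\mathrm{Id}_p)$. As $R\to\infty$, the joint law of the design, the errors and $\hat\beta_{LS}$ is within $o(1)$ in total variation of the joint law of the design, the errors and $\beta_0$. Replacing $\hat\beta_{LS}$ inside $d$ by an independent normal vector gives a randomized equivariant estimator. This proves the bounded case.

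In general, the best equivariant risk is $\mathbf E\inf_d\mathbf E[\ell(\theta_{LS}-d)\mid\mathcal F]$. If $\ell$ tends to infinity, replace it by $\min(\ell,K)$. The inner expectation is then continuous on the compact set $d\in[-\infty,\infty]$, and it increases with $K$. Its infimum therefore converges to the infimum for $\ell$. Monotone convergence completes the proof. ∎

**Proof of the risk statements in Result 3.** Let $K$ be the Lipschitz constant of $\log f$. Given $\epsilon+\sqrt sZ=y$, the density of $Z$ is proportional to $\varphi(z)f(y-\sqrt sz)/f(y)$. The ratio lies between $e^{-K\sqrt s|z|}$ and $e^{K\sqrt s|z|}$. So this density is at most $Ce^{-z^2/4}$, uniformly in $y$ and locally uniformly in $s$. With the same conditioning,

$$\psi_s(y)=\mathbf E[\psi_0(\epsilon)\mid y],\qquad\frac{f_s''}{f_s}(y)=s^{-1/2}\,\mathbf E[\psi_0(\epsilon)Z\mid y].$$

Both functions are therefore bounded, and $\Lambda_s(t)=t\,\mathbf E\psi_s(\epsilon+t)+O(1)$.

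In case (L), $\psi_s$ has the same limits at $\pm\infty$ as $\psi_0$. These are nonzero and of opposite signs. Hence

$$|t|/C-C\le\Lambda_s(t)\le C(1+|t|).$$

In case (P), $|\psi_s(y)|\le C/(1+|y|)$. Splitting according to whether $|\epsilon+t|\ge|t|/2$ gives

$$\mathbf E|\psi_s(\epsilon+t)|\le C|t|^{-1}+C|t|^{-1-\alpha}\log(2+|t|),$$

so $\Lambda_s$ is bounded. The upper bounds in both cases are locally uniform in $s$.

Apply Lemma 2 with $\theta_0=\sqrt sZ$. The heat equation gives $\lambda\,\partial_\lambda\Psi_\lambda(t)=\Lambda_{\lambda^2s}(\lambda t)$. Since $\Psi_\lambda\ge\Psi_1$, we get $\Lambda_s\ge0$. If $\mathbf E\Lambda_s(\theta)$ is finite, the bounds above allow dominated convergence as $\lambda\downarrow1$. Thus $\mathbf E\Lambda_s(\theta)\ge\kappa_n$ for equivariant estimators, and Lemma 3 gives Eq. **4**.

Since $\int f_s''=0$ and $\mathbf E[Z\mid y]=\sqrt s\,\psi_s(y)$, we have $\mathbf E\Lambda_s(\sqrt sZ)=sJ(f_s)$.

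In case (P), the estimator of Result 2(ii) therefore has risk tending to $\kappa$. In case (L), replace it by least squares whenever the two differ in norm by more than a large constant. This happens with vanishing probability, because $\|\hat\beta_{LS}\|$ is at most the norm of the error vector divided by the smallest singular value of $X$. Moreover $\mathbf E\|\hat\beta_{LS}\|^2=\mathbf E(\epsilon^2)\,p/(n-p-1)$. So $\mathbf E\theta^2$ is bounded, $\Lambda_{s_\kappa}(\theta)$ is uniformly integrable, and the risk again tends to $\kappa$. ∎

### The Shape of the Loss

We prove the last assertion of Result 3. Convolving $xf'(x)$ with the $\mathcal N(0,s)$ density gives $yf_s'(y)+sf_s''(y)$. Writing $t=y-\epsilon$ in the definition of $\Lambda_s$ and integrating by parts, we obtain

$$\Lambda_s(t)=\mathbf EH(\epsilon+t)-\int w(x)\,\psi_s'(x+t)\,dx, \tag{8}$$

where

$$H(y)=\mathbf E[\epsilon\psi_0(\epsilon)\mid\epsilon+\sqrt sZ=y],\qquad w(x)=\int_{|x|}^\infty uf(u)\,du.$$

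The conditional density of $|\epsilon|$ is proportional to $f(x)e^{-x^2/2s}\cosh(xy/s)$, which has a strictly monotone likelihood ratio in $|y|$. The function $x\psi_0(x)$ is nonconstant and nondecreasing in $|x|$. So $H$ is even and strictly increasing in $|y|$. Convolution with the symmetric unimodal density $f$ preserves these properties.

The function $w$ is also symmetric and unimodal. It remains to show that $\psi_s'$ is nonincreasing in $|y|$. We use the maximum-principle argument of ref. 23.

First suppose that $\psi_0$ has bounded derivatives of all orders. From $\partial_s\psi_s=\frac12\psi_s''-\psi_s\psi_s'$, the bounded function $u=\psi_s''$ solves

$$\partial_su=\tfrac12u''-\psi_su'-3\psi_s'u,$$

an equation with bounded coefficients. The function $u$ vanishes at $y=0$ and is initially nonpositive on $y>0$. It therefore remains nonpositive there.

In general, approximate $\psi_0$ by its convolution with a narrow normal density. This preserves the hypotheses, and concavity passes to the limit. The integral in Eq. **8** is thus nonincreasing in $|t|$. ∎

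**Proof of Corollary 2.** Let $s=s_{\kappa_n}$. Result 3 gives $\mathbf E\Lambda_s(\theta)\ge\mathbf E\Lambda_s(\sqrt sZ)$, with $\Lambda_s$ strictly increasing in $|t|$. This proves (i).

For (ii), the linear growth of the loss gives tightness. Let $\theta$ now denote a weak limit. Then $\mathbf E\Lambda_{s_\kappa}(\theta)\le\kappa$ and $\mathbf E|\theta|<\infty$. Put

$$\theta_0=\sqrt{s_\kappa}Z,\qquad D_\lambda=D(\epsilon+\lambda\theta\,\|\,\epsilon+\lambda\theta_0).$$

We have $\mathbf E\Psi_\lambda(\theta)=I(\theta;\epsilon+\lambda\theta)+D_\lambda$, and all terms are finite. Eq. **2** then gives $D_\lambda-D_1\le o(\lambda-1)$.

For double-exponential errors, $\zeta$ equals 0 with probability $\lambda^{-2}$ and otherwise equals $\lambda\epsilon'$, where $\epsilon'$ is an independent error. For $1<\lambda\le2$, convexity and data processing give

$$D_1\le\lambda^{-2}D_\lambda+(1-\lambda^{-2})D^*,\qquad D^*=D(\epsilon'+\theta+\epsilon/2\,\|\,\epsilon'+\theta_0+\epsilon/2).$$

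Letting $\lambda\downarrow1$ yields $D_1\le D^*$. Convolution with a positive density strictly reduces any finite nonzero divergence, so $D_1=0$. The characteristic function of $\epsilon$ has no zeros, and hence $\theta\overset{\mathcal L}=\theta_0$. ∎

### A Note on Squared Error

We prove Corollary 1. By Lemma 3 we may assume that the estimator is equivariant and that $v=\mathrm{var}(\theta)<\infty$. We may also center $\epsilon$ and $\zeta$. Additivity of cumulants gives

$$\tau:=\mathbf E\zeta^2=(\lambda^2-1)\sigma^2,\qquad\mathbf E\zeta^4=(\lambda^4-1)\gamma\sigma^4+3\tau^2.$$

Let $V=\sigma^2+\lambda^2v$. Let $q$ be the density of $\zeta+\epsilon+\lambda\theta$, and let $p_u$ be its conditional density given $\zeta=u$. Their means differ by $u$. The mixture $q_a=(1-a)q+ap_u$ has variance at most $V+\tau+a(1-a)u^2$.

Taylor's formula and the Cauchy–Schwarz inequality give

$$D(p_u\|q)=\int_0^1(1-a)\int\frac{(p_u-q)^2}{q_a}\,da\ \ge\ \int_0^1\frac{(1-a)u^2\,da}{V+\tau+a(1-a)u^2}.$$

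Average over $u$, and apply Jensen's inequality for the probability measure $2(1-a)(u^2/\tau)\,da\,P(\zeta\in du)$. With Eq. **3**, this gives

$$(1-\kappa_n)\log\lambda\ge\frac{\tau/2}{V+\tau+\mathbf E\zeta^4/(6\tau)}.$$

Dividing by $\log\lambda$ and letting $\lambda\downarrow1$, we obtain

$$1-\kappa_n\ge\frac{\sigma^2}{\sigma^2+v+\gamma\sigma^2/3},$$

which rearranges to the stated bound. ∎

---

1. Huber PJ, Ronchetti EM (2009) *Robust Statistics* (Wiley, Hoboken, NJ), 2nd Ed.
2. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA* 110:14557–14562.
3. El Karoui N (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab Theory Relat Fields* 170:95–175.
4. Donoho D, Montanari A (2016) High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab Theory Relat Fields* 166:935–969.
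5. Thrampoulidis C, Abbasi E, Hassibi B (2018) Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans Inf Theory* 64:5592–5628.
6. Bean D, Bickel PJ, El Karoui N, Yu B (2013) Optimal M-estimation in high-dimensional regression. *Proc Natl Acad Sci USA* 110:14563–14568.
7. Barbier J, Krzakala F, Macris N, Miolane L, Zdeborová L (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc Natl Acad Sci USA* 116:5451–5460.
8. Han Q, Shen Y (2023) Universality of regularized regression estimators in high dimensions. *Ann Stat* 51:1799–1823.
9. Dudeja R, Sen S, Lu YM (2022) Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.
10. Lei L, Bickel PJ, El Karoui N (2018) Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab Theory Relat Fields* 172:983–1079.
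11. Mourtada J (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann Stat* 50:2157–2178.
12. Steutel FW, van Harn K (2004) *Infinite Divisibility of Probability Distributions on the Real Line* (Dekker, New York).
13. Stone M (1961) Non-equivalent comparisons of experiments and their use for experiments involving location parameters. *Ann Math Stat* 32:326–332.
14. Madiman M (2008) On the entropy of sums. *Proc IEEE Information Theory Workshop*, pp 303–307.
15. Gastpar M, Rimoldi B, Vetterli M (2003) To code, or not to code: Lossy source-channel communication revisited. *IEEE Trans Inf Theory* 49:1147–1158.
16. Fahs J, Abou-Faycal I (2018) Information measures, inequalities and performance bounds for parameter estimation in impulsive noise environments. *IEEE Trans Inf Theory* 64:1825–1844.
17. Chyzak F, Nielsen F (2019) A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965.
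18. Wu Y, Verdú S (2012) Functional properties of minimum mean-square error and mutual information. *IEEE Trans Inf Theory* 58:1289–1301.
19. Berthier R, Montanari A, Nguyen PM (2020) State evolution for approximate message passing with non-separable functions. *Inf Inference* 9:33–79. Numbering as in arXiv:1708.03950.
20. Bellec PC, Koriyama T (2023) Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
21. Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* (North-Holland, Amsterdam), Vol 1, pp 317–366.
22. Girshick MA, Savage LJ (1951) Bayes and minimax estimates for quadratic loss functions. *Proc Second Berkeley Symposium on Mathematical Statistics and Probability*, pp 53–73.
23. Ellis RS, Monroe JL, Newman CM (1976) The GHS and other correlation inequalities for a class of even ferromagnets. *Commun Math Phys* 46:167–182.
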